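# An Isoperimetric Bound for Multidimensional Screening with Gaussian and Log-Concave Beliefs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A monopolist screens a buyer with quasilinear utility and a type of any finite dimension. Allocations and costs are arbitrary, valuations are convex (e.g., linear) in the type, and the seller's belief is Gaussian or log-concave. We show that every mechanism is dominated by a mechanism in an explicit one-dimensional problem with the same distribution of gains from trade: The buyer's utility has the same distribution, and the seller earns weakly more. This gives the best possible upper bound on profit in terms of the distribution of gains from trade. As a consequence, if some mechanism loses at most a share $\varepsilon$ of the first-best, then selling at cost for an entry fee loses a share of at most $(1+o(1))\,\varepsilon\ln(1/\varepsilon)/\ln\ln(1/\varepsilon)$ as $\varepsilon\to0$, uniformly across problems. This guarantee is sharp for log-concave beliefs. Under Gaussian beliefs and regularity conditions, the same tariff attains the optimal convergence rate to the first-best with precise information, with many independent markets, and with many weakly correlated goods. The profit bound extends to several buyers with independent types.

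## 1 Introduction

How much can a monopolist earn from a buyer whose private information has many dimensions? With one dimension, Mussa and Rosen (1978) and Myerson (1981) give a formula. With several, no comparable formula is available. Optimal mechanisms may need a continuum of lotteries (Daskalakis, Deckelbaum, and Tzamos, 2017). Under arbitrary correlation, no menu of bounded size secures a fixed share of the optimal revenue (Hart and Nisan, 2019).

Frick, Iijima, and Ishii (2026), henceforth FII, obtain a sharp answer in one limit. They fix the set of goods and let the seller's information become precise, so that her belief is nearly Gaussian. Pure bundling then approaches the first-best as fast as the optimal mechanism does. The rate depends only on the seller's uncertainty about one number, the value of the grand bundle.

This paper asks whether a general principle lies behind that finding, one that needs no limit and no fixed set of goods. Let $W$ denote the gains from trade, that is, the largest surplus that can be generated with the buyer's type. The seller can always offer everything at cost and charge an entry fee. Her profit from this *two-part tariff* depends only on the distribution of $W$. How much better can she do by screening?

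For unrestricted beliefs, she can do much better. If every good is worth either 0 or 1, separate prices extract all surplus, however uncertain $W$ is.

Our main result (Theorem 1) shows that this cannot happen when beliefs are Gaussian or log-concave and valuations are convex in the type. We associate with each problem a one-dimensional Mussa–Rosen problem in which $W$ has the same distribution. Every mechanism of the original problem is dominated by a mechanism of this counterpart. In the Gaussian case, write the distribution of $W$ as that of $\Omega(Y)$, where $\Omega$ is nondecreasing and $Y$ is standard normal with cdf $\Phi$. Then
$$\text{optimal profit}\;\le\;\mathbb E\left[\Omega\left(Y-\frac{1-\Phi(Y)}{\Phi'(Y)}\right)\right].$$
The bound allows any number of goods, any correlation, complements and substitutes, and any costs. It is attained for every distribution of $W$ that can arise. It is isoperimetric in this sense: Given the distribution of the gains from trade, one-dimensional information is the easiest to screen.

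We draw three consequences. First, whenever any mechanism comes close to the first-best, so does the two-part tariff. Theorem 2 finds the worst-case gap, including its leading constant. Second, Theorem 3 recovers the optimal convergence rate in FII's Gaussian environment, now for general allocation sets. It also finds the optimal rate with many independent markets or many weakly correlated goods. Third, Theorem 4 extends the profit bound to Bayesian mechanisms with several buyers.

The proof has three steps:

1. If the seller cuts all markups by a small fraction, the buyer gains that fraction of her profit. So it suffices to bound the buyer's gain.
2. Incentive compatibility bounds a type's new utility by an average of another type's old utility and a third type's gains from trade.
3. A Brunn–Minkowski inequality turns this bound between types into the same bound between quantiles. For small cuts, the bound between quantiles becomes the profit formula of the one-dimensional problem.

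### 1.1 Related Literature

The closest paper is FII. They bound optimal revenue by splitting the type space into parallel lines, which leaves the seller uncertain about one linear statistic. Armstrong (1996) and Haghpanah and Hartline (2021) use rays and other paths, and obtain exact solutions under conditions on the joint distribution. Our argument does not select paths. This matters with many goods and production costs, where a fixed share of the variance of $W$ can be nonlinear in the type. FII also pass from Gaussian beliefs to general posteriors by the Bernstein–von Mises theorem. We do not revisit that step.

Armstrong (1999) and Bakos and Brynjolfsson (1999) show that two-part tariffs and bundling do well when $W$ is concentrated. We prove a converse: Under our assumptions, no mechanism comes close to the first-best otherwise.

For independent additive values, Babaioff et al. (2020) show that simple mechanisms earn a constant share of the optimal revenue. Huang (2026) shows that with independent regular values and no costs, every mechanism loses at least $\frac12\mathbb E|W-W'|$, where $W'$ is an independent copy of $W$. Corollary 1 has the weaker constant $\frac14$, but it covers correlated types and general allocations and costs. The full bound in Theorem 1 also captures the additional $\sqrt{\ln n}$ factor in the convergence rates.

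Cai, Devanur, and Weinberg (2016) bound revenue by virtual surplus along a chosen flow on types. Theorem 4 is a bound of this kind that requires only a reweighting of each buyer's type distribution.

The geometric tools are known. We use the inequalities of Prékopa (1971), Borell (1975), and Ehrhard (1983), the first two of which Caplin and Nalebuff (1991) applied to price competition. Lemma 2 is a standard rearrangement argument (see Melbourne, 2019), and Theorem 1 is analogous to Talenti's (1976) comparison theorem for elliptic equations. The upper bound in Proposition 2 follows the idea of Paouris and Valettas (2018). Proportional markup cuts are used for another purpose by Madarász and Prat (2017). To our knowledge, the comparison between screening problems is new.

## 2 Setting

A seller ("she") faces a buyer ("he") whose type $\theta$ lies in an open convex set $\Theta\subseteq\mathbb R^d$. Her belief $\mu$ has a density. It may be a posterior formed from data that the buyer also knows.

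There is an arbitrary set $A$ of allocations, which may include lotteries. Allocation $a$ costs the seller $c(a)$, and at payment $p$ it gives the buyer utility $v(a,\theta)-p$. One allocation has zero value and zero cost. The **gains from trade** are
$$W(\theta):=\max_{a\in A}\,[v(a,\theta)-c(a)]\ge0.$$
We assume that a maximizer can be selected measurably and that $R^{\rm FB}:=\mathbb E[W]$ is finite.

A **mechanism** is a measurable rule $(a(\theta),p(\theta))$ with integrable profit $\pi(\theta):=p(\theta)-c(a(\theta))$ that satisfies, for all $\theta,\theta'\in\Theta$,
$$u(\theta):=v(a(\theta),\theta)-p(\theta)\ \ge\ v(a(\theta'),\theta)-p(\theta'),\tag{IC}$$
$$u(\theta)\ge0.\tag{IR}$$
The second-best profit $R^{\rm SB}$ is the supremum of $\mathbb E[\pi]$ over mechanisms.

Under a **two-part tariff**, the buyer pays a fee $f$ for the right to buy any allocation at cost. The optimal profit from such tariffs is $R^{\rm 2PT}:=\sup_f f\,\mathbb P(W\ge f)$. With zero costs and positive additive values, this is pure bundling. We write $L^i:=R^{\rm FB}-R^i$ for the loss under $i\in\{{\rm SB},{\rm 2PT}\}$.

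A **benchmark** is a cdf $\Psi$ concentrated on an open interval $J$, on which it has a positive continuous density and a nonincreasing inverse hazard rate $h:=(1-\Psi)/\Psi'$. Throughout, $Y$ has cdf $\Psi$, and $\varphi(y):=y-h(y)$ is its virtual value.

**Assumption 1.**

1. *For each $a\in A$, the value $v(a,\cdot)$ is convex.*
2. *For all convex $K_0,K_1\subseteq\Theta$, all $y_0,y_1\in J$ with $\mu(K_0)\ge\Psi(y_0)$ and $\mu(K_1)\ge\Psi(y_1)$, and all $s\in(0,1)$,*
$$\mu\big((1-s)K_0+sK_1\big)\ \ge\ \Psi\big((1-s)y_0+sy_1\big).$$

In each of the following cases, Assumption 1.2 is exactly the statement of a classical inequality.

| Belief | Benchmark $\Psi(y)$ | Source |
|---|---|---|
| Gaussian, any covariance | $\Phi(y)$ on $\mathbb R$ | Ehrhard (1983) |
| Log-concave density | $e^y$ on $(-\infty,0)$ | Prékopa (1971) |
| Uniform on a bounded convex set | $y^d$ on $(0,1)$ | Brunn–Minkowski |
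| Multivariate Student, $\kappa$ degrees of freedom | $(-y)^{-\kappa}$ on $(-\infty,-1)$ | Borell (1975) |

We call the first two rows the *Gaussian case* and the *log-concave case*. Their benchmarks do not depend on $d$. Assumption 1.1 is maintained throughout.

**Remark 1 (Scope).** Assumption 1.1 covers additive values, general values over bundles (let $\theta$ list them), and multi-product nonlinear pricing as in Rochet and Choné (1998). It is preserved by maxima and lotteries. It also covers values $e^{\theta_g}$, so the Gaussian case includes lognormal values with any correlation. Finally, a log-concave prior combined with the logistic purchase data in FII's Remark 1 yields a log-concave posterior at every sample size. ▲

## 3 Main Result

### 3.1 Comparison with a One-Dimensional Problem

For measurable $f:\Theta\to\mathbb R$, define its **profile** by
$$f^\circ(y):=\inf\{x:\mu(f\le x)\ge\Psi(y)\},\qquad y\in J.$$
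The profile is nondecreasing, and $f^\circ(Y)$ has the same distribution as $f(\theta)$. Let $\Omega:=W^\circ$. If $J$ is bounded below, set $\Omega(y):=\inf_J\Omega$ for $y\le\inf J$.

The **one-dimensional counterpart** of the seller's problem is the following Mussa–Rosen problem. The buyer has type $Y$, values a quantity $q\ge0$ at $Yq$, and has an outside option worth zero. The cost is
$$C(q):=\sup_{y\in J}\,[qy-\Omega(y)],$$
and quantities with infinite cost are infeasible. A negative $C(0)$ represents a base service whose surplus is known. The gains from trade in the counterpart equal $\Omega(Y)$ (Appendix A.1), so they have the same distribution as $W$.

**Theorem 1.** *Suppose Assumption 1 holds.*

*(i) For every mechanism, there is a mechanism of the one-dimensional counterpart under which the buyer's utility has the same distribution and expected profit is weakly higher.*

*(ii) The optimal profit in the counterpart is $\mathbb E[\Omega(\varphi(Y))]$. Hence*
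$$\sup_f f\,\mathbb P(W\ge f)\ \le\ R^{\rm SB}\ \le\ \mathbb E\big[\Omega(\varphi(Y))\big].\tag{1}$$

*(iii) Each bound in (1) is the optimal profit of some problem whose type is $Y$ and whose gains from trade are distributed as $W$.*

In the Gaussian and log-concave cases, the problems in part (iii) belong to the same class as the original one. So (1) gives the sharpest bounds that can be inferred from the distribution of $W$.

Let $F$ be the cdf of $W$ and let $Q$ be its quantile function.

**Corollary 1.** *In the log-concave case,*
$$R^{\rm SB}\le\int_0^1Q\big(re^{1-1/r}\big)\,dr\le\int_0^\infty\big(1-\sqrt{F(x)}\big)\,dx.$$
*In particular, $L^{\rm SB}\ge\frac12\int_0^\infty F(1-F)\,dx=\frac14\mathbb E|W-W'|$.*

Thus, uncertainty about the gains from trade is costly to the seller however rich her screening instruments are.

**Example 1.** Take two goods with independent uniform values on $(0,1)$ and no costs, so $R^{\rm FB}=1$. With $\Psi(y)=y^2$, the bounds in (1) are approximately $0.544$ and $0.573$. The optimum is approximately $0.549$ (Manelli and Vincent, 2006). So the bound can be informative far from the first-best. ▲

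### 3.2 Two-Part Tariffs

For a class of problems, let $\Lambda(\varepsilon)$ be the supremum of $L^{\rm 2PT}/R^{\rm FB}$ over its problems with $R^{\rm FB}>0$ and $L^{\rm SB}\le\varepsilon R^{\rm FB}$. The supremum ranges over all dimensions, allocation sets, valuations, and costs.

**Theorem 2.** *Let $\ell:=\ln(1/\varepsilon)$. As $\varepsilon\to0$,*
$$\Lambda(\varepsilon)\sim\varepsilon\sqrt{\frac{2\ell}{\ln\ell}}\ \text{ in the Gaussian case},\qquad\Lambda(\varepsilon)\sim\varepsilon\,\frac{\ell}{\ln\ell}\ \text{ in the log-concave case}.$$

The worst case does not come from high dimension. It arises with one large good of known value and one small good of uncertain value. There, any fee that extracts surplus from the small good puts the sale of the large one at risk.

### 3.3 Optimal Convergence Rates

In three standard limits, the gap in Theorem 2 disappears.

**Theorem 3.** *Consider one of the following sequences of Gaussian problems, indexed by $n$.*

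*(a) Precise information. The primitives $A,v,c$ are fixed and $\theta\sim\mathcal N(\theta^*,\Sigma/n)$. The function $W$ is Lipschitz. At $\theta^*$ it is positive and differentiable, with nonzero gradient.*

*(b) Many markets. There are $n$ independent copies of a fixed Gaussian problem whose gains from trade have finite positive variance. Values and costs add across copies.*

*(c) Many correlated goods. We have $W(\theta)=\sum_{g=1}^nW_g(\theta_g)$, with each $W_g$ convex and 1-Lipschitz. Each $\theta_g$ is standard normal, and the largest eigenvalue of the correlation matrix is bounded in $n$. The mean and variance of $W$ are of exact order $n$.*

*Let $\sigma_n$ be the standard deviation of $W$. Then*
$$L_n^{\rm SB}\sim L_n^{\rm 2PT}\sim\sigma_n\sqrt{\ln n}.$$

In case (a), take additive goods, no costs, and $\theta^*\in\mathbb R^d_{++}$. Then $\sigma_n\sim\sqrt{\mathbf 1\cdot\Sigma\mathbf 1/n}$, which gives FII's second-best rate in their Gaussian environment.

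Case (b) allows each market to be a multidimensional problem of its own. Case (c) includes indivisible goods with production costs, where $W_g(\theta_g)=(\theta_g-b_g)^+$ and $b_g$ is cost minus mean value.

## 4 Main Ideas behind Theorem 1

### 4.1 Cutting Markups

Suppose the seller cuts every markup by the fraction $s$. A buyer of type $\theta$ who keeps his allocation now obtains $u(\theta)+s\pi(\theta)$.

**Lemma 1.** *Under Assumption 1.1, $W$ is convex, and so is $u$ for every mechanism. Moreover, if $\theta=(1-s)\theta_0+s\theta_1$ with $\theta_0,\theta_1\in\Theta$ and $s\in(0,1)$, then*
$$u(\theta)+s\pi(\theta)\ \le\ (1-s)\,u(\theta_0)+s\,W(\theta_1).\tag{2}$$

*Proof.* Both $W$ and, by (IC), $u$ are suprema of convex functions. Let $(a,p)$ be the contract of type $\theta$. Then $u(\theta_0)\ge v(a,\theta_0)-p$ by (IC), and $W(\theta_1)\ge v(a,\theta_1)-c(a)$ by definition. Since $v(a,\cdot)$ is convex, the right side of (2) is at least $v(a,\theta)-(1-s)p-sc(a)$. This equals the left side. ∎

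### 4.2 From Types to Quantiles

Assumption 1.2 ensures that inequalities like (2) survive when types are replaced by their ranks.

**Lemma 2.** *Let $f_0,f_1$ be convex, let $f$ be measurable, and let $s\in(0,1)$. Suppose that $f((1-s)\theta_0+s\theta_1)\le(1-s)f_0(\theta_0)+sf_1(\theta_1)$ for all $\theta_0,\theta_1\in\Theta$. Under Assumption 1.2, for all $y_0,y_1\in J$,*
$$f^\circ\big((1-s)y_0+sy_1\big)\le(1-s)f_0^\circ(y_0)+sf_1^\circ(y_1).$$

*Proof.* For $j=0,1$, the set $K_j:=\{f_j\le f_j^\circ(y_j)\}$ is convex and has probability at least $\Psi(y_j)$. On $(1-s)K_0+sK_1$, we have $f\le(1-s)f_0^\circ(y_0)+sf_1^\circ(y_1)$. This set has probability at least $\Psi((1-s)y_0+sy_1)$. ∎

Taking $f=f_0=f_1$ shows that $\Omega$ and $U:=u^\circ$ are convex. Applying Lemma 2 to (2) gives
$$(u+s\pi)^\circ\big((1-s)y_0+sy_1\big)\le(1-s)U(y_0)+s\Omega(y_1).\tag{3}$$
The dimension $d$ no longer appears. Note that $u$ and $W$ may rank types quite differently.

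Appendix A.1 differentiates (3) at $s=0$. The expectation of the left side has derivative $\mathbb E[\pi]$. The right side yields the counterpart's profit from selling quantity $U'(y)$ to type $y$.

### 4.3 Reduction to Single-Good Monopoly

To obtain Theorems 2 and 3, we split the counterpart into units and index each unit by its marginal cost $b$. Let
$$S(b):=\mathbb E(Y-b)^+,\qquad D(b):=S(b)-\mathbb E(\varphi(Y)-b)^+.$$
These are the first-best surplus and the optimal loss from selling one good with value $Y$ and cost $b$. For $t>0$, define
$$\rho(t):=\sup\{S(b)/D(b):b\in J,\ b\ge-t\}.$$

**Proposition 1.** *In the Gaussian and log-concave cases, $\rho(t)$ is finite and*
$$\mathbb E\big(W-\Omega(-t)\big)^+\le\rho(t)\,L^{\rm SB}.\tag{4}$$
*As $t\to\infty$, we have $\rho(t)\sim t/\sqrt{2\ln t}$ in the Gaussian case and $\rho(t)\sim t/\ln t$ in the log-concave case.*

The left side of (4) is the buyer's rent under the fee $\Omega(-t)$, which leads to Theorem 2. For Theorem 3, we apply (4) much deeper in the lower tail. Let ${\rm KL}$ denote relative entropy.

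**Proposition 2.** *In the Gaussian case, suppose $W$ has standard deviation $\sigma\in(0,R^{\rm FB}]$. For every $t>0$ and every belief $\nu$ with ${\rm KL}(\nu\|\mu)\le t^2/2$,*
$$\frac{R^{\rm FB}-\mathbb E_\nu[W]}{\rho(t)}\le L^{\rm SB}\le L^{\rm 2PT}\le\sigma\Big(\sqrt{2\ln(R^{\rm FB}/\sigma)}+2\Big).$$

## 5 Several Buyers

Now let there be $N$ buyers with independent types $\theta_i\sim\mu_i$. Either all are in the Gaussian case or all are in the log-concave case. Buyer $i$'s value $v_i(a,\theta_i)$ is convex in his type, and $\sup_a|v_i(a,\cdot)|$ is $\mu_i$-integrable. Mechanisms must be Bayesian incentive compatible and interim individually rational. The gains from trade are
$$W(\theta):=\max_a\Big[\sum_iv_i(a,\theta_i)-c(a)\Big].$$

Let $G$ be the cdf of $\Psi(\varphi(Y))$. Call a probability measure $\nu_i$ a **virtual belief** if $\nu_i(B)\le G(\mu_i(B))$ for every Borel set $B$. In the log-concave case, it suffices that $\nu_i(B)\le\sqrt{\mu_i(B)}$.

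**Theorem 4.** *For all virtual beliefs $\nu_1,\dots,\nu_N$,*
$$R^{\rm SB}\le\mathbb E_{\nu_1\otimes\cdots\otimes\nu_N}[W].$$

The function $G$ is concave (Appendix A.5). So any ranking $r_i:\Theta_i\to(0,1)$ that is uniformly distributed under $\mu_i$ yields a virtual belief, with density $G'(r_i)$ relative to $\mu_i$.

For a scalar type with cdf $\Psi$ and the natural ranking, this belief is the distribution of the virtual value. In a single-good auction with such types, Theorem 4 therefore gives Myerson's formula. In higher dimensions, it says that the formula remains an upper bound for *every* way of ranking types.

Theorem 2 also has a counterpart. Call the problem an **auction** if costs are zero, values are nonnegative, and the seller can withhold any buyer's share without affecting the others.

**Corollary 2.** *Consider an auction with $L^{\rm SB}\le\varepsilon R^{\rm FB}$, where $0<\varepsilon<1/2$, and let $\Psi(-t)=\varepsilon$. Then a Vickrey–Clarke–Groves (VCG) mechanism with entry fees, in which simulated bidders replace those who stay out, loses at most $N(\rho(t)+1)\,\varepsilon R^{\rm FB}$.*

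## 6 Discussion

### 6.1 Extensions

**Other objectives.** Theorem 1(i) preserves the whole distribution of utility. It therefore applies to any objective that is increasing in expected profit and otherwise depends only on that distribution. One example is a regulator's weighted sum of profit and rents.

**Compulsory participation.** If (IR) is dropped from both problems, the same proof gives part (i) whenever $u$ is integrable. So in quasilinear redistribution problems that satisfy Assumption 1, any integrable distribution of utility that can be financed can also be financed in the counterpart.

### 6.2 Concluding Remarks

The results bound optimal profit without describing optimal mechanisms. They show that, under Gaussian or log-concave beliefs, a seller can approach the first-best only by becoming able to predict the gains from trade. Once she can, an entry fee has a loss within a logarithmic factor of the optimal one.

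The upper bound in (1) need not be attained in a given multidimensional problem. We do not know whether, for Gaussian beliefs and linear values with lotteries allowed, the loss in the counterpart is always within a universal constant factor of $L^{\rm SB}$. We also do not know whether the factor $N$ in Corollary 2 is needed.

## A Appendix: Main Proofs

### A.1 Proof of Theorem 1 and Corollary 1

Derivatives of convex functions are taken from the right. By Lemmas 1 and 2, $\Omega$ is convex and nondecreasing, and so is its extension below $J$. Hence, for every $y<\sup J$,
$$\max_{q\ge0}\,[qy-C(q)]=\Omega(y),\quad\text{attained at }q=\Omega'(y).\tag{5}$$

**Part (i).** Fix a mechanism. Since $0\le u\le W-\pi$, the utility $u$ is integrable. Define
$$\Delta_s(y):=\frac{(u+s\pi)^\circ(y)-U(y)}{s}.$$
Profiles preserve expectations, so $\mathbb E[\Delta_s(Y)]=\mathbb E[\pi]$ for every $s\in(0,1)$. Taking $y_0=y_1=y$ in (3) gives the integrable upper bound $\Delta_s\le\Omega-U$.

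Let $U$ be differentiable at $y$, as it is at all but countably many points. Fix $y_1\in J$ and set $y_0:=y+\frac{s}{1-s}(y-y_1)$, which lies in $J$ for small $s$. Then (3) gives
$$\limsup_{s\to0}\Delta_s(y)\le\Omega(y_1)+U'(y)(y-y_1)-U(y).$$
The infimum of the right side over $y_1$ is $yU'(y)-U(y)-C(U'(y))$. By the reverse Fatou lemma,
$$\mathbb E[\pi]\le\mathbb E\big[YU'(Y)-U(Y)-C(U'(Y))\big].\tag{6}$$

The integrand in (6) is at most $\Omega(Y)-U(Y)$, so $C(U'(y))$ is finite almost everywhere. It is then finite everywhere, because $U'$ is nonnegative and nondecreasing and $\{q\geq 0:C(q)<\infty\}$ is an interval containing 0.

In the counterpart, give type $y$ the quantity $U'(y)$ at the price $yU'(y)-U(y)$. This is incentive compatible because $U$ is convex, and individually rational because $U\ge0$. The utility $U(Y)$ is distributed as $u(\theta)$, and expected profit is the right side of (6).

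**Part (ii).** Any mechanism of the counterpart has a convex nondecreasing utility $U\ge0$, and its quantity is $U'$ almost everywhere. So its expected profit is the right side of (6). By (5), the integrand there is at most $\Omega(\varphi(Y))+h(Y)U'(Y)-U(Y)$. Moreover,
$$\mathbb E[h(Y)U'(Y)]=\int_JU'(1-\Psi)\,dy=\mathbb E[U(Y)]-\inf_JU.$$
So profit is at most $\mathbb E[\Omega(\varphi(Y))]$.

Equality holds for $U(y):=\int_{\inf J}^y\Omega'(\varphi(x))\,dx$. This function is convex because $\varphi$ is increasing, and $U\le\Omega$ because $\varphi(x)\le x$. Together with part (i), this proves the upper bound in (1). The lower bound is $R^{\rm 2PT}$.

**Part (iii).** The counterpart attains the upper bound. For the lower bound, take one indivisible good with zero cost and value $\Omega(Y)$, which is convex in the type. With one good, a posted price is optimal (Myerson, 1981). ∎

**Remark A.1.** The inequality $\mathbb E[\pi]\le\mathbb E[\Omega(\varphi(Y))]$ used only three facts about $W$: It is convex, it is integrable, and it is at least $v(a,\cdot)-c(a)$ for every $a$. In particular, in the Gaussian and log-concave cases it holds without $W\ge0$.

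**Proof of Corollary 1.** If $\Psi(y)=e^y=r$, then $h(y)=1/r-1$. So $\Psi(\varphi(y))=re^{1-1/r}\le r^2$. This gives the first inequality, and the second follows from $\int_0^1Q(r^2)\,dr=\int_0^\infty(1-\sqrt F)\,dx$. Subtracting from $R^{\rm FB}=\int_0^\infty(1-F)\,dx$ gives $L^{\rm SB}\ge\int_0^\infty(\sqrt F-F)\,dx$. Finally, $\sqrt F-F\ge F(1-F)/2$. ∎

### A.2 Proof of Proposition 1

In both cases, $J$ is unbounded below. Since $\Omega$ is convex, nondecreasing, and nonnegative, there is a measure $m$ on $J$ such that
$$\Omega(y)=\inf\Omega+\int(y-b)^+\,m(db).$$
By Theorem 1, $L^{\rm SB}\ge\int D\,dm$. Also,
$$\mathbb E\big(W-\Omega(-t)\big)^+=\int S(\max\{b,-t\})\,m(db).\tag{7}$$
The function $D(b)=\int_b^\infty\mathbb P(\varphi(Y)\le x<Y)\,dx$ is nonincreasing. Hence
$$S(\max\{b,-t\})\le\rho(t)D(\max\{b,-t\})\le\rho(t)D(b),$$
and integrating gives (4).

Both benchmarks have log-concave densities. So Corollary 1 applies to the single-good problem with cost $b$, and it gives $D(b)\ge\Psi(b)S(b)/2$. Thus $\rho(t)\le2/\Psi(-t)<\infty$.

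As $t\to\infty$, we have $S(-t)=t+O(1)$. The optimal single-good profit at cost $-t$ is $\max_k(t-k)(1-\Psi(-k))$. Therefore
$$D(-t)=\min_k\big\{k(1-\Psi(-k))+t\Psi(-k)\big\}+O(1).$$
Define $k^*$ by $\Psi(-k^*)=1/t$. Then $k^*\sim\sqrt{2\ln t}$ in the Gaussian case, and $k^*=\ln t$ in the log-concave case. Fix $\eta\in(0,1)$ and consider the expression in braces:

- At $k=k^*$, it is at most $k^*+1$.
- For $k\ge(1-\eta)k^*$, it is at least $(1-\eta-o(1))k^*$.
- For smaller $k$, it is at least $t\Psi(-(1-\eta)k^*)-1\ge t^{\eta-o(1)}-1$.

Hence $D(-t)\sim k^*$ and $S(-t)/D(-t)\sim t/k^*$. The functions $t/\sqrt{2\ln t}$ and $t/\ln t$ are eventually increasing and unbounded. Since $\rho$ is finite everywhere, it has the stated asymptotics. ∎

### A.3 Proof of Theorem 2

Charge the fee $\Omega(-t)$. Buyers who accept keep $W-\Omega(-t)$. The surplus lost on those who refuse is at most $\mathbb E[\Omega(Y)\mathbf 1_{\{Y<-t\}}]\le\Psi(-t)R^{\rm FB}$, since $\Omega$ is nondecreasing. Thus
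$$L^{\rm 2PT}\le\mathbb E\big(W-\Omega(-t)\big)^++\Psi(-t)R^{\rm FB}.\tag{8}$$

**Upper bound.** Choose $t$ with $\Psi(-t)=\varepsilon$. Then $t\sim\sqrt{2\ell}$ in the Gaussian case, and $t=\ell$ in the log-concave case. By (4) and (8), $\Lambda(\varepsilon)\le(\rho(t)+1)\varepsilon$. Proposition 1 gives the claimed asymptotics.

**Lower bound.** Choose $t$ with $\Psi(-t)=\varepsilon\ell$, which leaves the asymptotics of $t$ unchanged. Let the type be $Y$. There are two costless additive goods, with values $Y+t$ and
$$M:=D(-t)/\varepsilon-S(-t),$$
which is positive for small $\varepsilon$. Then $R^{\rm FB}=D(-t)/\varepsilon$, and separate sales lose $D(-t)=\varepsilon R^{\rm FB}$.

A fee of at most $M$ loses at least $S(-t)$. A higher fee is refused with probability at least $\varepsilon\ell$, so it loses at least $M\varepsilon\ell\sim\ell D(-t)$. This exceeds $S(-t)$ for small $\varepsilon$. Hence $\Lambda(\varepsilon)\ge\varepsilon S(-t)/D(-t)$, which matches the upper bound. ∎

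### A.4 Proofs of Proposition 2 and Theorem 3

**Lower bound in Proposition 2.** By (4), it suffices to show that $\mathbb E_\nu[W]\ge\Omega(-t)$. Let $q:=\Omega'(-t)$, so that $\Omega(y)\ge\Omega(-t)+q(y+t)$ for all $y$. If $q=0$, the claim holds because $\nu\ll\mu$.

Otherwise, let $\alpha:=t/q$. The entropy inequality $\mathbb E_\nu[f]\le{\rm KL}(\nu\|\mu)+\ln\mathbb E[e^f]$ gives
$$-\alpha\,\mathbb E_\nu[W]\le\frac{t^2}2-\alpha\Omega(-t)+\ln\mathbb E\big[e^{-t(Y+t)}\big]=-\alpha\Omega(-t).$$

**Upper bound in Proposition 2.** Now let $t:=\sqrt{2\ln(R^{\rm FB}/\sigma)}$, so that $\Phi(-t)R^{\rm FB}\le\sigma$. The normal mean excess function $S(b)/(1-\Phi(b))$ is nonincreasing. At $b=-t$, it equals $t+\Phi'(t)/\Phi(t)\le t+1$. By (7),
$$\mathbb E\big(W-\Omega(-t)\big)^+\le(t+1)\int(1-\Phi(b))\,m(db)=(t+1)\,{\rm Cov}(Y,\Omega(Y))\le(t+1)\sigma.$$
Now apply (8). ∎

**Proof of Theorem 3.** Let $\tau:=1/\ln n$. In each case, we verify two facts:

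- The ratio $R^{\rm FB}/\sigma_n$ is of exact order $\sqrt n$.
- There are a belief $\nu$ and a number $t$ of exact order $\tau\sqrt n$ with ${\rm KL}(\nu\|\mu)\le t^2/2$ and $R^{\rm FB}-\mathbb E_\nu[W]\sim\sigma_nt$.

Both outer terms in Proposition 2 are then asymptotic to $\sigma_n\sqrt{\ln n}$. The first fact is immediate in cases (b) and (c).

*Case (a).* Let $w:=\nabla W(\theta^*)$ and $\lambda:=\sqrt{w\cdot\Sigma w}$. Since $W$ is Lipschitz, $R^{\rm FB}=W(\theta^*)+O(n^{-1/2})$, and dominated convergence gives $\sigma_n\sim\lambda/\sqrt n$.

Let $\nu$ shift the mean by $-\tau\Sigma w/\lambda$. Its relative entropy is $t^2/2$ for $t:=\tau\sqrt n$. Moreover, $\mathbb E_\nu[W]=W(\theta^*)-\tau\lambda+o(\tau)$, as required.

*Case (b).* Let $V\ge0$ be the gains from trade in one market, and let $H(\tau):=\ln\mathbb E[e^{-\tau V}]$. Since $V$ has finite variance, $H$ is twice continuously differentiable on $[0,\infty)$, with $H''(0)={\rm Var}(V)$.

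Let $\nu$ have density proportional to $e^{-\tau W}$ relative to $\mu$. Then
$$R^{\rm FB}-\mathbb E_\nu[W]=n\big(H'(\tau)-H'(0)\big)\sim\tau\sigma_n^2,$$
$${\rm KL}(\nu\|\mu)=n\big(\tau H'(\tau)-H(\tau)\big)\sim\tau^2\sigma_n^2/2.$$
Take $t:=\sqrt{2\,{\rm KL}(\nu\|\mu)}$.

*Case (c).* Write $\theta=\Sigma^{1/2}z$, where $z$ is standard normal, and let $\beta$ bound the eigenvalues of $\Sigma$. Since $W_g$ is 1-Lipschitz, Stein's equation
$$xk_g(x)-k_g'(x)=W_g(x)-\mathbb E[W_g(\theta_g)]$$
has a continuously differentiable solution with $|k_g|\le2$ and $|k_g'|\le1$ (Chen, Goldstein, and Shao, 2011, Lemma 2.4).

Let $k(\theta):=(k_g(\theta_g))_g$ and $X(z):=\Sigma^{1/2}k(\theta)$. The Jacobian of $X$ is symmetric, with eigenvalues $e_j(z)\in[-\beta,\beta]$. Because $\Sigma_{gg}=1$,
$$z\cdot X-{\rm div}\,X=W-\mathbb E[W].$$
Gaussian integration by parts gives $\mathbb E[\nabla_zW\cdot X]=\mathbb E[W(z\cdot X-{\rm div}\,X)]$. It also gives $\mathbb E[(z\cdot X-{\rm div}\,X)^2]=\mathbb E[|X|^2+{\rm tr}((\nabla X)^2)]$. Therefore
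$$\mathbb E[\nabla_zW\cdot X]=\sigma_n^2=\mathbb E\Big[|X|^2+\sum_je_j^2\Big].\tag{9}$$

For large $n$, we have $\tau\beta<1$, so $z\mapsto z-\tau X(z)$ is a diffeomorphism. It moves $\theta$ to $\theta+\delta$, where $\delta:=-\tau\Sigma k(\theta)$. Let $\nu$ be the distribution of $\theta+\delta$. Changing variables, and using $\mathbb E[z\cdot X]=\mathbb E[\sum_je_j]$ and (9), we get
$${\rm KL}(\nu\|\mu)=\mathbb E\Big[\frac{\tau^2}2|X|^2+\sum_j\big(-\tau e_j-\ln(1-\tau e_j)\big)\Big]\le\frac{\tau^2\sigma_n^2}{2(1-\tau\beta)}=:\frac{t^2}2.$$

It remains to evaluate $\mathbb E_\nu[W]$. For any $r>0$, separating the cases $|\delta_g|>r$ and $|\delta_g|\le r$ gives
$$0\le W_g(\theta_g+\delta_g)-W_g(\theta_g)-W_g'(\theta_g)\delta_g\le\frac{2\delta_g^2}r+r\big[W_g'(\theta_g+r)-W_g'(\theta_g-r)\big].$$
The bracket has expectation at most $2r$, because $W_g'$ has total variation at most 2 and the normal density is below $1/2$. Also, $\sum_g\delta_g^2\le4\tau^2\beta^2n$. Take $r:=\tau^{2/3}$, sum over $g$, and use (9):
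$$R^{\rm FB}-\mathbb E_\nu[W]=\tau\sigma_n^2-O(\tau^{4/3}n)\sim\sigma_nt.\qquad∎$$

### A.5 Proofs of Theorem 4 and Corollary 2

**Properties of $G$.** The inverse of $G$ is $\gamma(r):=\Psi(\varphi(\Psi^{-1}(r)))$. In the log-concave case, $\gamma'(r)=(1+1/r)e^{1-1/r}$, which increases to 2.

In the Gaussian case, $h'=yh-1$. So at $r=\Phi(y)$,
$$\gamma'(r)=e^{-h^2/2}\,e^{yh}(2-yh).$$
The Mills ratio bounds $yh<1$ and $(1+y^2)h>y$ show that $yh$ is increasing and below 1. Since $h$ is decreasing, $\gamma'$ is increasing and at most $e$.

In both cases, $G$ is therefore concave with $G'\ge1/e$. Every virtual belief satisfies $\nu_i\ll\mu_i$. By taking complements, it also satisfies $\mu_i\le e\,\nu_i$.

**Proof of Theorem 4.** First suppose that each density $d\nu_i/d\mu_i$ is bounded. Fix a mechanism and a buyer $i$. Let $p_i$ be his interim payment. Let
$$f(\theta_i,\tilde\theta_i):=\mathbb E_{\theta_{-i}}\big[v_i(a(\theta_i,\theta_{-i}),\tilde\theta_i)\big]$$
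be the value to type $\tilde\theta_i$ of reporting $\theta_i$.

We use Kantorovich duality in the form of Kellerer (1984). It applies to any Borel function $f$ whose absolute value is bounded by a sum of integrable functions of the separate arguments. It states that the supremum of $\mathbb E[f]$ over couplings of $\mu_i$ and $\nu_i$ equals the infimum of $\int\alpha\,d\mu_i+\int\beta\,d\nu_i$. The infimum is over integrable $\alpha,\beta$ with $\alpha(\theta_i)+\beta(\tilde\theta_i)\ge f(\theta_i,\tilde\theta_i)$ everywhere.

Take any such $\alpha,\beta$. Consider the single-buyer problem whose allocations are the reports $\theta_i$, with values $f$ and costs $\alpha$. The function
$$W_\alpha(\cdot):=\sup_{\theta_i}\,[f(\theta_i,\cdot)-\alpha(\theta_i)]$$
is convex and at most $\beta$. It is integrable under $\nu_i$, and hence under $\mu_i$.

Truthful reporting with payments $p_i$ satisfies (IC) and (IR) in this problem. So Remark A.1 gives
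$$\mathbb E[p_i]-\int\alpha\,d\mu_i\le\mathbb E\big[W_\alpha^\circ(\varphi(Y))\big]\le\int W_\alpha\,d\nu_i\le\int\beta\,d\nu_i.$$
The middle inequality is first-order stochastic dominance. Indeed, for every $x$,
$$\nu_i(W_\alpha\le x)\le G\big(\mu_i(W_\alpha\le x)\big)=\mathbb P\big(W_\alpha^\circ(\varphi(Y))\le x\big).$$

By duality, for every $\eta>0$ there is a coupling $(\theta_i,\tilde\theta_i)$ with $\mathbb E[p_i]\le\mathbb E[f(\theta_i,\tilde\theta_i)]+\eta$. Draw these pairs independently across buyers. Expected profit is then at most
$$\mathbb E\Big[\sum_iv_i(a(\theta),\tilde\theta_i)-c(a(\theta))\Big]+N\eta\le\mathbb E[W(\tilde\theta)]+N\eta.$$
Letting $\eta\to0$ proves the bounded case.

For a general density $\xi:=d\nu_i/d\mu_i$, let $\nu_i^M$ have density $\min\{\xi,M\}+\eta_M$, where $\eta_M:=\int(\xi-M)^+d\mu_i$. Among sets of a given $\mu_i$-probability, $\nu_i^M(B)$ is largest when $B$ collects the highest values of $\xi$. For such sets,
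$$\nu_i^M(B)-\nu_i(B)=\eta_M\,\mu_i(B)-\int_B(\xi-M)^+d\mu_i\le0.$$
So $\nu_i^M$ is a virtual belief with bounded density. Moreover, $\nu_i^M\le(1+e\eta_M)\nu_i$ and $\eta_M\to0$. Since $W\ge0$, letting $M\to\infty$ completes the proof. ∎

**Proof of Corollary 2.** Let $W_i(\theta_i):=\mathbb E[W\mid\theta_i]$, with profile $\Omega_i$. Consider the single-buyer problem whose allocations are measurable rules $a(\theta_{-i})$. Give each rule the value $\mathbb E_{\theta_{-i}}[v_i]$ and the cost $-\mathbb E_{\theta_{-i}}[\sum_{j\ne i}v_j]$. The gains from trade in this problem are $W_i$.

Each auction mechanism induces a mechanism of this problem, whose expected profit is the auction's revenue plus the other buyers' rents. The optimal loss in this problem is therefore at most $L^{\rm SB}$. By (4),
$$\mathbb E\big(W_i-\Omega_i(-t)\big)^+\le\rho(t)L^{\rm SB}.$$

Under VCG, buyer $i$'s interim utility is $W_i$ minus a constant. Set his fee so that entering gives him $W_i-\Omega_i(-t)$. If he stays out, replace him by a simulated bidder drawn from $\mu_i$ conditional on staying out, and withhold that bidder's share. This device is due to Daskalakis et al. (2020).

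Each entrant then faces the original distribution of bids. So it is an equilibrium to enter exactly when $W_i\ge\Omega_i(-t)$ and to bid truthfully. Buyer $i$'s expected rent is at most $\rho(t)L^{\rm SB}$. The expected value withheld on his account is at most
$$\mathbb E\big[W_i\mathbf 1_{\{W_i<\Omega_i(-t)\}}\big]\le\varepsilon R^{\rm FB}.$$
Summing over buyers proves the claim. ∎
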